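# Normalizability of Signed Generalized Gaussian Image Models on All Windows Is Undecidable for Rational $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gaussian Markov random field (GGMRF) of Bouman and Sauer replaces the squares in a Gaussian image prior by $p$-th powers. We ask which translation invariant weights, of either sign, make it a probability density on every finite window with zero boundary values. For $p=2$ a Fourier criterion gives the answer. We show that for each rational $p$ with $1<p<2$ there is a fixed neighborhood, three rows high, on which no algorithm decides the question for real algebraic weights. For every real $p$ in this interval, the valid weights on a suitable fixed neighborhood form a set which is not semialgebraic. At $p=1$ the question is undecidable for integer weights when the neighborhood is part of the input. For images with only two rows, algebraic weights and rational $p\in[1,2]$, it is decidable exactly when $p=1$ or $p=2$.

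## 1 Introduction

A Markov random field (MRF) for images is usually specified by a short list of local weights, which is then applied to images of any size. Before the model can be sampled, or its weights fitted by maximum likelihood, one must know which lists give a finite normalizing constant. For Gaussian fields this valid parameter space has been studied in detail [2, 3]. It contains weights of both signs, and negative weights arise, for example, in penalties on second differences. Validity for all image sizes amounts to nonnegativity of one nonzero trigonometric polynomial.

Bouman and Sauer [1] introduced the GGMRF, with potential $|\Delta|^p$ for $1\le p\le2$, as a scale invariant extension of the whole Gaussian family. In their Section 3.2 they observe that only some weights give a consistent model, and that positive weights suffice. This leaves a natural question, which does not seem to have been taken up: what replaces the trigonometric criterion when $p<2$?

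Work on lattice systems with finitely many states is the closest precedent. Wang and Navascués [4] showed that the minimum energy per site of a translation invariant system in the plane can be approximated but not determined exactly. They also showed that, with enough states per site, the set of nearest neighbor marginals is not semialgebraic. Gu et al. [5] proved undecidability results for periodic Ising lattices. These constructions choose their interaction tables, or their spatially varying couplings, freely, and they use both dimensions of the plane. In one dimension the finite state energy problem is solvable [4], although undecidability returns for quantum chains [6].

A homogeneous GGMRF offers much less freedom. It has one real variable per pixel, one prescribed potential, and one weight per displacement. For $p>1$ its energy is differentiable, so small violations of an intended rule cost almost nothing. At $p=2$ the problem is decidable, so any obstruction must depend on the exponent.

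In this paper we show that no effective criterion exists for any rational $p$ with $1<p<2$, however close to 2. This holds for real algebraic weights on one fixed neighborhood, which depends on $p$. The mechanism is one dimensional. It is already present in images with two rows, where both endpoint exponents give decidable problems. For full planar images and unrestricted neighborhoods we also prove undecidability at $p=1$, so the Gaussian exponent is the only decidable rational exponent in $[1,2]$.

The construction rests on the scalar inequality behind Hanner's inequality [7, 8]. For $1<p<2$ its equality cases fix the ratio of two pixel magnitudes, and we use these ratios to store the counters of a program.

We also record what can be checked. Weights which are valid for the Gaussian model remain valid for all $p\in[1,2]$, and finite windows determine the margin of validity to any accuracy.

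## 2 Consistent Models

### 2.1 Stencils and Windows

An *image* is a function $x:\mathbb Z^2\to\mathbb R$ with finite support. A *neighborhood* is a finite set $\mathcal N\subset\mathbb Z^2\setminus\{0\}$, and a *stencil* on it is a list $\theta=(a,(b_r)_{r\in\mathcal N})$ of real numbers. For $1\le p\le 2$ the energy of an image is

$$E_p(x)=a\sum_s|x_s|^p+\sum_{r\in\mathcal N}b_r\sum_s|x_s-x_{s+r}|^p. \tag{1}$$

If the pixels outside a finite window are held at zero, then $\exp\{-E_p\}$ has the form of equation (10) of [1]. The scale parameter used there does not affect integrability.

**Definition 1** *A stencil is consistent at exponent $p$ if $\exp\{-E_p\}$ is integrable on every finite window.*

When all $b_r\ge0$, part (a) of the next theorem shows that a nonzero stencil is consistent exactly when $a\ge0$. The question therefore concerns negative weights. For $p<2$ these lie outside the convex class used for reconstruction in [1], and our subject is the existence of the prior.

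### 2.2 Gaussian and Binary Tests

The following facts apply classical tools to (1). Part (c) is the cut decomposition of $\ell_1$ distances [9], and part (d) uses an integral representation in the manner of Schoenberg [10]. Proofs are given in Appendix A.

**Theorem 1** *Let $1\le p\le2$.*

*(a) A stencil is consistent if and only if $E_p(x)>0$ for every image $x\ne0$.*

*(b) For $p=2$, this holds if and only if $a+2\sum_r b_r(1-\cos r\cdot\omega)$ is nonnegative and not identically zero in $\omega$.*

*(c) For $p=1$, it holds if and only if $E_1(x)>0$ for every nonzero image with values in $\{0,1\}$.*

*(d) A stencil which is consistent at $p$ is consistent at every exponent in $[1,p]$.*

Thus the Gaussian test is always sufficient and the binary test is always necessary. The exponent does matter in between. Take $a=0$, $b_{(1,0)}=1$ and $b_{(2,0)}=-\beta$. For $1<p\le2$ this stencil is consistent exactly when $\beta\le2^{-p}$. Sufficiency follows from strict convexity of $|\cdot|^p$, and necessity from a long tent in one row. In particular, $\beta=0.4$ is allowed at $p=1.2$ but not at $p=2$.

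### 2.3 Tests on Finite Windows

Let $\mu$ be the infimum of $E_p(x)/\|x\|_p^p$ over all nonzero images, and let $\mu_N$ be the minimum over those supported in an $N\times N$ window. A standard block argument, also in Appendix A, gives the following analog of the approximation in [4].

**Theorem 2** *For $1\le p\le2$,*
$$\mu\le\mu_N\le\mu+\frac2N\sum_r|b_r|\,\|r\|_1 .$$

For rational $p$ and algebraic weights, $\mu_N$ can be computed to any accuracy. Testing larger and larger windows therefore settles consistency whenever $\mu\ne0$. What remains is the exact boundary of the valid parameter space.

## 3 The Boundary of the Parameter Space

### 3.1 A Fixed Neighborhood

For $t\ge0$ define

$$\phi(t)=2-(1+t)^{p-1}-\operatorname{sgn}(1-t)\,|1-t|^{p-1}. \tag{2}$$

Our main result says that an elementary curve of stencils can pass in and out of the valid set according to any recursively enumerable pattern.

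**Theorem 3** *Let $1<p<2$, and let $K$ be a recursively enumerable set of nonnegative integers. There are a neighborhood $\mathcal N\subset\mathbb Z\times\{-1,0,1\}$ and stencils $\theta_0,\dots,\theta_3$ on it, with entries in the field $\mathbb Q(2^p,3^p)$, such that*

$$\theta(t)=\theta_0+\phi(t)\,\theta_1+\phi(1/t)\,\theta_2+t^{-1}\theta_3 \tag{3}$$

*has the following property for every integer $k\ge0$. If $k\notin K$, then $\theta((3/2)^k)$ is consistent at $p$. If $k\in K$, then it gives negative energy to some image.*

**Corollary 1** *For each $1<p<2$ there is a neighborhood $\mathcal N\subset\mathbb Z\times\{-1,0,1\}$ with these properties.*

*(a) The set of consistent stencils on $\mathcal N$ is not semialgebraic. It is not even first order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.*

*(b) If $p$ is rational, no algorithm decides consistency of stencils on $\mathcal N$ with real algebraic entries. Nor is there a computable bound on the smallest window on which an inconsistent stencil of this kind fails.*

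To obtain the corollary, take $K$ nonrecursive, so that $K$ and its complement are both infinite. By Wilkie's theorem [11], a subset of $\mathbb R$ definable as in (a) is a finite union of points and intervals. The curve (3) is definable, and the set of $t\ge1$ for which it is consistent is not such a union. This proves (a).

For rational $p$, the entries of $\theta((3/2)^k)$ are algebraic and computable from $k$. Moreover, positivity on any one window is decidable by Tarski's decision procedure for the ordered field of real numbers [12]. This proves (b).

### 3.2 The Endpoint Exponents

At $p=2$, Theorem 1(b) and [12] show that the valid set on each neighborhood is semialgebraic, and that consistency is decidable for algebraic entries. At $p=1$ the counters of Section 4 are unavailable, but tilings can take their place.

**Theorem 4** *At $p=1$, no algorithm decides consistency of stencils with integer entries, the neighborhood being part of the input.*

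The two mechanisms can be told apart on a strip. A *two-row energy* is an energy of finite range on $\mathbb Z\times\{0,1\}$, formed from terms $|x_s|^p$ and $|x_s-x_{s'}|^p$, whose weights are invariant under horizontal shifts and under exchange of the rows. Consistency is defined as before.

**Theorem 5** *Fix a rational $p\in[1,2]$. Consistency of two-row energies with real algebraic weights is decidable if and only if $p=1$ or $p=2$.*

Theorems 3, 4 and 5 are proved in Appendix F from the lemmas of the next section.

## 4 Construction of the Stencils

### 4.1 A Kernel Which Fixes Ratios

Suppose that one row of an image is the negative of the next. Differences between the two rows then give access to sums of values, and hence to

$$\kappa(u,v)=2u^p+2v^p-(u+v)^p-|u-v|^p,\qquad u,v\ge0 .$$

For $t\ge1$ put

$$\Lambda_t(u,v)=\phi(t)u^p+\phi(1/t)v^p-\kappa(u,v).$$

The inequality $\Lambda_t\ge0$ is the one used to prove Hanner's inequality in [8, Theorem 2.5]. We need a quantitative form, proved in Appendix B.

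**Lemma 1** *Let $1<p<2$. Then $\phi$ increases strictly from $0$ toward the limit $2$, and*

$$(4-2^p)\min(u,v)^p\le\kappa(u,v)\le2\min(u,v)^p. \tag{4}$$

*Moreover $\Lambda_t(u,tu)=0$, and there is $c\in(0,1]$, depending only on $p$, such that for all $t\ge1$, $u>0$ and $v\ge0$,*

$$\Lambda_t(u,v)\ge\frac ct\,u^p\min\Big\{1,\ \ln^2\frac v{tu}\Big\}. \tag{5}$$

*The minimum is read as $1$ when $v=0$.*

By (4), a positive multiple of $\kappa$ discourages two values from being nonzero together. By (5), a negative multiple helps to hold them in a prescribed ratio.

At $p=2$ the kernel vanishes. At $p=1$ it equals $2\min(u,v)$. In that case (4) still holds, $\phi(1)=1$ and $\Lambda_1(u,v)=|u-v|$, but (5) fails for $t>1$.

### 4.2 Hard-Core Models

We first work with models which have several channels and strict exclusion rules.

**Definition 2** *A hard-core model on $\mathbb Z^d$ has a finite set $I$ of channels with real site weights $A_i$. Its sites are the elements of $I\times\mathbb Z^d$. Some unordered pairs of distinct sites are links, with weights $\gamma_{\sigma\sigma'}>0$, and some other pairs are excluded. These data are translation invariant and of finite range. A configuration is a finitely supported function $y\ge0$ on the sites, with energy*

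$$F(y)=\sum_{(i,n)}A_i\,y_{(i,n)}^p-\sum_{\text{links}}\gamma_{\sigma\sigma'}\,\kappa(y_\sigma,y_{\sigma'}).$$

*It is admissible if its support contains no excluded pair. The model is positive if $F(y)>0$ for every admissible $y\ne0$.*

**Lemma 2** *Let $1<p<2$ and let $K$ be recursively enumerable. There is a family of hard-core models on $\mathbb Z$, indexed by $t\ge1$, such that at $t=(3/2)^k$ the model is positive if $k\notin K$, and has an admissible configuration of negative energy if $k\in K$. Only the site weights depend on $t$. All weights are affine functions of $(\phi(t),\phi(1/t),1/t)$ with coefficients in $\mathbb Q(2^p,3^p)$.*

The proof is in Appendix C. Storing unbounded memory in a few real numbers is a familiar idea [13], as is a small energy reward tied to halting [6]. The difficulty here is that many cheap errors might add up to a false computation. We prevent this by making all values at least double at each step. A fixed energy budget then buys only a summable sequence of relative errors.

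### 4.3 Removing Channels and Exclusions

A homogeneous model cannot label its pixels by channel. We encode the labels in the distances between nonzero pixels, using the standard device of a Sidon-type set. The exclusions are then replaced by finite penalties. Both steps are proved in Appendix D.

**Lemma 3** *Let $1\le p<2$. From a hard-core model on $\mathbb Z^d$ and a number $A>\max(0,\max_iA_i)$, one can construct a one-channel model on $\mathbb Z^d$ with site weight $A$ such that:*

*(a) if the given model is positive, so is the new one;*

*(b) every admissible $y\neq0$ of the given model yields a nonzero admissible configuration of energy $2F(y)$.*

*The construction depends only on which pairs are linked or excluded. Each new link carries either a specified old link weight or a specified one of the numbers $(A-A_i)/\phi(1)$.*

**Lemma 4** *Let $1\le p<2$. In a one-channel model with $A\ge0$, let $\Gamma$ be the total weight of the links at one site, and let $J\ge2\Gamma/(4-2^p)$. Put*

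$$G(y)=F(y)+J\sum_{\text{excluded pairs}}\kappa(y_s,y_{s'}).$$

*Then $G=F$ on admissible configurations, and the model is positive if and only if $G(y)>0$ for every configuration $y\ne0$.*

### 4.4 Returning to Images

It remains to enforce the opposite signs assumed in Section 4.1. For a column $z=(x,x')$ of two pixels, put $u=(x-x')/2$, $w=(x+x')/2$ and

$$H(z)=|x|^p+|x'|^p-2^{1-p}|x-x'|^p .$$

For $p>1$, strict convexity gives $H\ge0$, with equality exactly when $w=0$. For a second column $\tilde z=(\tilde x,\tilde x')$, put

$$\Psi(z,\tilde z)=\sum\big(|\xi|^p+|\tilde\xi|^p-|\xi-\tilde\xi|^p\big),$$

where the sum is over the four choices of an entry $\xi$ of $z$ and an entry $\tilde\xi$ of $\tilde z$. The quantities $|u|^p$, $H$ and $\Psi$ are all combinations of GGMRF terms. The last lemma is proved in Appendix E.

**Lemma 5** *For $1<p<2$ there is a constant $C>0$ such that*

$$\kappa(|u|,|\tilde u|)-C\big(H(z)+H(\tilde z)\big)\le\Psi(z,\tilde z)\le2\kappa(|u|,|\tilde u|)+2\big(H(z)+H(\tilde z)\big).$$

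*If $w=\tilde w=0$, then $\Psi(z,\tilde z)=2\kappa(|u|,|\tilde u|)$.*

The lower bound loses a factor of two. This does no harm, because it is applied only to excluded pairs, whose weight may be increased freely.

## 5 Conclusion

Every consistent Gaussian stencil gives a consistent GGMRF for $1\le p<2$, and the additional freedom gained by lowering $p$ can be explored numerically. Its exact extent is another matter. For rational $1<p<2$, a single neighborhood already has a valid parameter space whose algebraic points encode the halting problem.

The neighborhoods constructed here are very wide, and nothing is claimed about the small ones used in practice. For $1<p<2$ we have not settled the problem under any of three further restrictions: rational weights, $a=0$, or signals with a single row.

## A Appendix

**Proof of Theorem 1:**

a) If $E_p$ is positive on the unit sphere of a window, then homogeneity gives integrability. Conversely, suppose $E_p(x)\le0$ for some $x\neq0$, and take a window containing its support. For real $U,V$ and $1\le p\le2$,

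$$0\le|U+V|^p+|U-V|^p-2|U|^p\le2|V|^p .$$

Hence $E_p(\tau x+h)+E_p(\tau x-h)$ is bounded above for $\tau\in\mathbb R$ and $\|h\|_2\le1$. So $E_p$ is bounded above on at least half of each cross-section of an infinite cylinder about the line $\mathbb Rx$. The integral therefore diverges.

b) By Parseval's identity, $E_2(x)$ is the average of $|\hat x(\omega)|^2$ times the stated polynomial. Trigonometric polynomials are dense in $L^2$, and a nonzero one vanishes only on a null set. The claim follows.

c) Term by term,
$$E_1(x)=\int_0^\infty\big(E_1(1_{\{x>\tau\}})+E_1(1_{\{x<-\tau\}})\big)\,d\tau .$$

d) Let $1\le p'<p$, and put $f_{\omega,\psi}(u)=\cos(\omega u+\psi)-\cos\psi$. Then $f_{\omega,\psi}(0)=0$ and

$$|f_{\omega,\psi}(u)-f_{\omega,\psi}(v)|=2\Big|\sin\frac{\omega(u-v)}2\Big|\,\Big|\sin\Big(\frac{\omega(u+v)}2+\psi\Big)\Big| .$$

Raise this to the power $p$ and integrate against $\omega^{-1-p'}d\psi\,d\omega$ over $[0,2\pi]\times(0,\infty)$. The result is $c_0|u-v|^{p'}$, where $0<c_0<\infty$ because $0<p'<p$. Therefore

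$$c_0E_{p'}(x)=\int_0^\infty\!\!\int_0^{2\pi}E_p(f_{\omega,\psi}\circ x)\,\omega^{-1-p'}d\psi\,d\omega .$$

For $x\ne0$ the integrand is positive almost everywhere. ∎

**Proof of Theorem 2:**

Partition the plane into $N\times N$ blocks with a uniformly random offset, and add the energies of the restrictions of $x$ to the blocks. The sum is at least $\mu_N\|x\|_p^p$.

It differs from $E_p(x)$ only through pairs in different blocks, for which $|x_s-x_{s+r}|^p$ is replaced by $|x_s|^p+|x_{s+r}|^p$. The change has absolute value at most $|x_s|^p+|x_{s+r}|^p$, and it occurs with probability at most $\|r\|_1/N$. Taking expectations gives the upper bound. The lower bound is immediate. ∎

## B Appendix

**Proof of Lemma 1:**

The function $\phi$ is continuous, $\phi(0)=0$, and $\phi(t)\to2$ as $t\to\infty$. For $t>0$ and $t\ne1$, the mean value theorem gives

$$\phi'(t)=(p-1)\big(|1-t|^{p-2}-(1+t)^{p-2}\big)\ge2(p-1)(2-p)(1+t)^{p-3}\min(t,1).$$

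So $\phi$ is strictly increasing, and $\phi'(t)\ge c_1t$ on $(0,3]\setminus\{1\}$ for some $c_1>0$.

Differentiation gives $\partial_v\kappa(1,v)=pv^{p-1}\phi(1/v)$, and $\kappa(1,0)=0$. Hence $\kappa(1,v)/v^p$ is the average of $\phi(1/\beta)$ over $0<\beta<v$ with respect to $d(\beta^p)$. This average is at most 2, decreases with $v$, and equals $4-2^p$ at $v=1$. Symmetry and homogeneity now give (4).

Substitution in (2) shows that $\phi(t)+t^p\phi(1/t)=\kappa(1,t)$. Thus $\Lambda_t(1,t)=0$ and

$$\Lambda_t(1,v)=\int_t^v\big(\phi(1/t)-\phi(1/\beta)\big)\,p\beta^{p-1}d\beta .$$

This expression increases as $v$ moves away from $t$ in either direction.

Write $\beta=te^h$ with $|h|\le1$. Both $1/t$ and $1/\beta$ lie in $(0,3]$, so
$$|\phi(1/t)-\phi(1/\beta)|\ge\tfrac12c_1t^{-2}|1-e^{-2h}|\ge c_2t^{-2}|h| .$$
Also $p\beta^{p-1}d\beta=p\beta^p\,dh$, and $p\beta^p\ge e^{-2}t$. Integration gives $\Lambda_t(1,te^h)\ge ch^2/t$ for $|h|\le1$. Monotonicity covers the remaining $v$, and homogeneity gives (5). ∎

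## C Appendix

**Proof of Lemma 2:**

a) *The program.* There is a counter program which, started with counters $(k,0,\dots,0)$, halts exactly when $k\in K$ [14]. Apart from halting, each instruction either increases a counter, or branches on whether a counter is zero and decreases it if it is not.

We recast the program as a finite directed graph acting on integer counters. Each vertex does one of four things: it adds 1 to a counter, subtracts 1 from a counter, tests that a counter is zero, or does nothing. There is an idle vertex *start* with no incoming edge, and a different idle vertex *halt* with no outgoing edge. A walk from start is *valid* if it passes all its tests.

The zero branch of an instruction on a counter $n_i$ is a test. For the other branch we use one auxiliary counter $n_*$, initially zero, and the following routine.

1. Repeat one or more times: subtract 1 from $n_i$ and add 1 to $n_*$. Then test $n_i=0$.
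2. Repeat one or more times: add 1 to $n_i$ and subtract 1 from $n_*$. Then test $n_*=0$.

The routine can be completed exactly when $n_i\ge1$, and it then restores both counters. It is followed by the decrement. Hence a valid walk from start to halt exists exactly when $k\in K$.

Number all the counters $1,\dots,m$, with the input in counter 1, and introduce *tracks* $j=0,\dots,m$. Give each vertex $q$ factors $f_j(q)\in\{2,3\}$ as follows. If $q$ increases counter $i$, the factor is 3 on track $i$ only. If $q$ decreases counter $i$, it is 3 on every track except $i$. Otherwise all factors are 2.

Let $t=(3/2)^k$. Along a walk $q_0,q_1,\dots$ from start, define

$$Y_{0,1}=t,\qquad Y_{0,j}=1\ \ (j\ne1),\qquad Y_{n+1,j}=f_j(q_n)Y_{n,j}.$$

Then $Y_{n,j}\ge2^n$, and $Y_{n,i}/Y_{n,0}$ is $3/2$ raised to the value of counter $i$ on arrival at $q_n$.

b) *The model.* The channels are the pairs $(q,j)$, and we write sites as $(q,j,n)$. We exclude $(q,i,n)$ with $(q',j,n)$ whenever $q\ne q'$. We exclude $(q,i,n)$ with $(q',j,n+1)$ whenever $q\to q'$ is not an edge.

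For $f\in\{2,3\}$ put $\alpha_f=\phi(f)/\phi(1/f)>1$ and

$$L_f(u,v)=\frac{\Lambda_f(u,v)}{\phi(1/f)}=\alpha_fu^p+v^p-\frac{\kappa(u,v)}{\phi(1/f)} .$$

Put $\eta=1/100$, and fix a rational $\delta$ with $0<\delta\le c\eta^2/6$. The energy is the sum of the following contributions, taken at every $n$.

- The site $(q,j,n)$ receives weight 1 unless $q$ is start, and a further weight $\alpha_{f_j(q)}$ unless $q$ is halt.
- For each edge $q\to q'$, the sites $(q,j,n)$ and $(q',j,n+1)$ are linked with weight $1/\phi(1/f_j(q))$.
- If $q$ tests counter $i$, we add $\Lambda_1(y_{(q,0,n)},y_{(q,i,n)})$.
- With $y_j$ denoting $y_{(\text{start},j,n)}$, we add
$$S(y_0,\dots,y_m)=\Lambda_t(y_0,y_1)+\sum_{i\ge2}\Lambda_1(y_0,y_i)-\frac\delta t\,y_0^p .$$

Expanding the terms $\Lambda$ gives a hard-core model. The values of $\phi$ at $1,2,3,\frac12,\frac13$ lie in $\mathbb Q(2^p,3^p)$, so the weights have the stated form.

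c) *Decomposition into walks.* In an admissible configuration, each occupied time carries a single vertex. Each maximal interval of occupied times carries a walk, and the energy is additive over these intervals. Consider one such walk, $q_0,\dots,q_N$, and write $y_{n,j}$ for the value on track $j$ at its $n$-th step. Start can occur only first and halt only last. The energy of the walk is therefore

$$\sum_{n<N}\sum_jL_{f_j(q_n)}(y_{n,j},y_{n+1,j})+\sum_{q_n\text{ tests }i}\Lambda_1(y_{n,0},y_{n,i})+F_{\rm first}+F_{\rm last}. \tag{6}$$

Here $F_{\rm first}=S(y_{0,0},\dots,y_{0,m})$ if $q_0$ is start, and $F_{\rm first}=\sum_jy_{0,j}^p$ otherwise. Likewise $F_{\rm last}=0$ if $q_N$ is halt, and $F_{\rm last}=\sum_j\alpha_{f_j(q_N)}y_{N,j}^p$ otherwise.

If $k\in K$, take a valid walk from start to halt and put $y=Y$. Then (6) equals $-\delta/t<0$.

d) *Positivity.* Suppose that (6) is at most zero for some walk. We show that $k\in K$, which completes the proof.

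If $q_0$ is not start, then $F_{\rm first}>0$. The same is true if $q_0$ is start and $y_{0,0}=0$, since some other track is occupied. All other terms of (6) are nonnegative, so both cases are impossible. Thus $q_0$ is start, and by scaling we may take $y_{0,0}=1$. The only negative term is now $-\delta/t$. Every other term, including each $\Lambda$ in $S$, is consequently at most $\delta/t\le\delta$.

We claim that for all $n$ and $j$, $y_{n,j}>0$ and

$$\Big|\ln\frac{y_{n,j}}{Y_{n,j}}\Big|\le\eta\Big(1+\sum_{l=0}^{n-1}2^{(1-l)/2}\Big)<6\eta . \tag{7}$$

For $n=0$ this follows by applying (5) to the terms of $S$. If it holds at $n$, then $y_{n,j}^p\ge e^{-12\eta}2^n\ge2^{n-1}$. Write $f=f_j(q_n)$. Since $\phi(1/f)<2$ and $f\le3$, inequality (5) gives

$$\frac c6\,2^{n-1}\min\Big\{1,\ \ln^2\frac{y_{n+1,j}}{f\,y_{n,j}}\Big\}\le\delta\le\frac{c\eta^2}6 .$$

The logarithm therefore has absolute value at most $\eta\,2^{(1-n)/2}$, which proves (7) at $n+1$.

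If $q_n$ tests counter $i$, the same estimate for $\Lambda_1$ gives $|\ln(y_{n,i}/y_{n,0})|\le2\eta$. By (7),
$$|\ln(Y_{n,i}/Y_{n,0})|<14\eta<\ln(3/2).$$
The counter is an integer, so it is zero. Hence the walk is valid.

Finally, if $q_N$ were not halt, then $F_{\rm last}\ge y_{N,0}^p\ge1/2>\delta$. So the walk ends at halt, and $k\in K$. ∎

## D Appendix

**Proof of Lemma 3:**

a) *Equal site weights.* Take two copies of the model, each with its own exclusions, and use the energy

$$F(y)+F(\tilde y)+\sum_{(i,n)}\frac{A-A_i}{\phi(1)}\,\Lambda_1\big(y_{(i,n)},\tilde y_{(i,n)}\big).$$

This is a hard-core model in which every site weight is $A$. Its energy is at least $F(y)+F(\tilde y)$, and it equals $2F(y)$ when $\tilde y=y$. We work with this model from now on.

b) *Placement.* All distances are in the maximum norm. Let $\ell\ge1$ be an integer bounding $|n-n'|$ for linked or excluded sites $(i,n)$, $(i',n')$, and put $L=3\ell+4$. The *class* of $(i,n)$ is $(i,\,n\bmod L\mathbb Z^d)$. Number the classes $0,\dots,\nu-1$, and put $M=4^\nu$ and $R=(\ell+1)M$. Place a site $(i,n)$ of class $g$ at

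$$\pi(i,n)=Mn+(4^g,0,\dots,0).$$

The map $\pi$ is injective. It sends class $g$ onto one coset $\xi_g$ of the lattice $\mathcal L=LM\mathbb Z^d$. Let $P$ be its image. Linked or excluded sites are placed within distance $R$ of each other. Since $3R<LM$, distinct points of $P$ within distance $3R$ have different classes.

The cosets have the following property for integers $m_g$:

$$\sum_gm_g\xi_g=0\ \text{ and all }|m_g|\le3\quad\Longrightarrow\quad\text{all }m_g=0. \tag{8}$$

Indeed, the first coordinate shows that $\sum m_g4^g$ is divisible by $M$. Its absolute value is at most $M-1$, so it is zero. A highest nonzero term would exceed all the others combined, so there is none.

Call $r$ *regular* if $0<|r|\le3R$ and $r=\pi(\sigma')-\pi(\sigma)$ for some sites $\sigma,\sigma'$. By (8), $r$ determines the classes of $\sigma$ and $\sigma'$. It therefore determines the pair up to translation.

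Define the one-channel model by these rules.

- A regular displacement inherits the status of its pair: linked with the same weight, excluded, or neither.
- Every other displacement with $0<|r|\le3R$ is excluded.
- Longer displacements are neither linked nor excluded.

Under $\pi$, admissible configurations correspond exactly to admissible configurations supported in $P$, and the energy is preserved. This proves part (b) of the lemma.

c) *Rigidity.* Take any admissible configuration of the new model, and join points of its support which lie within distance $R$. The energy is additive over the connected components. The new model is invariant under translations and under $s\mapsto-s$. To prove part (a), it therefore suffices to show that every component lies in a *copy* of $P$, meaning a set $\tau+P$ or $\tau-P$.

First, a connected set of at most four points $s_0,s_1,\dots$ lies in a copy. Its diameter is at most $3R$, so all its differences are regular. For $j\ge1$ write
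$$s_j-s_0\equiv\xi_{g_j}-\xi_{h_j}\pmod{\mathcal L},\qquad g_j\ne h_j .$$
For $j\ne l$, the difference $s_j-s_l$ is also congruent to a difference of two cosets. By (8), this forces a cancellation in the formal sum $\xi_{g_j}-\xi_{h_j}-\xi_{g_l}+\xi_{h_l}$. Thus $g_j=g_l$ or $h_j=h_l$.

If any two of the pairs $(g_j,h_j)$ agree in some coordinate, then all of them agree in the same coordinate. If all $h_j$ equal $h$, the set lies in $s_0-\xi_h+P$. If all $g_j$ equal $g$, it lies in $s_0+\xi_g-P$.

Second, a connected triple lies in only one copy. Suppose $s_j\equiv\tau+\epsilon\xi_{g_j}\equiv\tau'+\epsilon'\xi_{h_j}$ for $j=1,2,3$, with signs $\epsilon,\epsilon'$. The $g_j$ are distinct, and so are the $h_j$. If $\epsilon'=-\epsilon$, then (8) applied to $s_1-s_2$ and $s_1-s_3$ gives $g_1=h_2$ and $g_1=h_3$, a contradiction. So $\epsilon'=\epsilon$. Then (8) gives $g_1=h_1$, and hence $\tau\equiv\tau'$.

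Finally, build a larger component from a connected triple by adding one adjacent point at a time. A new point $s$ is adjacent to some connected triple $T$ in the set already built. The four points $T\cup\{s\}$ lie in a copy. By uniqueness for $T$, this is the copy containing the set already built. ∎

**Proof of Lemma 4:**

Since $\kappa(u,0)=0$, we have $G=F$ on admissible configurations. This also gives one direction of the equivalence.

For the other, suppose that the support of $y$ contains an excluded pair with $0<y_s\le y_{s'}$. By (4), setting $y_s$ to zero changes $G$ by at most

$$\big(2\Gamma-J(4-2^p)\big)\,y_s^p\le0 .$$

The configuration remains nonzero. After finitely many such steps we reach an admissible $y^*\ne0$ with $G(y)\ge F(y^*)$. ∎

## E Appendix

**Proof of Lemma 5:**

Put $h(U,V)=|U+V|^p+|U-V|^p-2|U|^p\ge0$, so that $H(z)=h(u,w)$. Let $\alpha$ and $\beta$ be the larger and smaller of $|u|$ and $|\tilde u|$. Abbreviate $\kappa=\kappa(\alpha,\beta)$ and $\bar H=H(z)+H(\tilde z)$.

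The four differences in $\Psi$ are $w-\tilde w\pm(\alpha-\beta)$ and $w-\tilde w\pm(\alpha+\beta)$. Therefore

$$\Psi=2\kappa+2\bar H-T,\qquad T=h(\alpha-\beta,\,w-\tilde w)+h(\alpha+\beta,\,w-\tilde w).$$

This gives the upper bound and the case $w=\tilde w=0$. It remains to show that $T\le\kappa+C\bar H$.

For $U,V\ge0$ let $Q(U,V)=V^2(U+V)^{p-2}$, with $Q(0,0)=0$. The ratio $h/Q$ is scale invariant, and it is continuous and positive where $V>0$. It tends to $p(p-1)$ as $V/U\to0$. Hence there are positive constants with

$$c_3\,Q(|U|,|V|)\le h(U,V)\le C_3\,Q(|U|,|V|).$$

The function $Q$ decreases in $U$ and increases in $V$. It also satisfies
$$Q(U,V)\le V^p,\qquad Q(U,2V)\le4Q(U,V),\qquad Q(U/2,V)\le2Q(U,V).$$
With $W=\max(|w|,|\tilde w|)$, it follows that

$$T\le8C_3\,Q(\alpha-\beta,W),\qquad\bar H\ge c_3\,Q(\alpha,W).$$

Choose $\varepsilon>0$ with $8C_3(2\varepsilon)^p\le4-2^p$. There are three cases.

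- If $\beta\le\alpha/2$, then $T\le16C_3\,Q(\alpha,W)$.
- If $W>\varepsilon\alpha$, then $T\le8C_3W^p\le8C_3(1+1/\varepsilon)^{2-p}\,Q(\alpha,W)$.
- Otherwise $W\le2\varepsilon\beta$, and $T\le8C_3W^p\le(4-2^p)\beta^p\le\kappa$ by (4).

In each case $T\le\kappa+C\bar H$, with $C$ depending only on $p$. ∎

## F Appendix

**Proof of Theorem 3:**

Take the models of Lemma 2. Their weights are bounded for $t\ge1$, so we may apply Lemma 3 with one integer $A$ for all $t$. We obtain one-channel models on $\mathbb Z$ with fixed links and exclusions. Their link weights are bounded and have the affine form stated in Lemma 2.

Let $D$ be the number of excluded pairs at one site. Choose positive integers $J$ and $B$ such that, for all $t\ge1$,
$$J\ge\frac{2\Gamma}{4-2^p},\qquad B\ge1+2\Gamma+2JCD .$$
For a finitely supported sequence of columns $z=(z_s)$, define

$$\mathcal E(z)=\sum_s\big(2A|u_s|^p+BH(z_s)\big)-\sum_{\text{links}}\gamma_{ss'}\Psi(z_s,z_{s'})+2J\sum_{\text{excluded pairs}}\Psi(z_s,z_{s'}). \tag{9}$$

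This is a two-row energy. Apply the upper bound of Lemma 5 to the links and the lower bound to the excluded pairs. The result is

$$\mathcal E(z)\ge2G(|u|)+\sum_sH(z_s). \tag{10}$$

If all $w_s=0$ and $|u|$ is admissible, then Lemma 5 also gives $\mathcal E(z)=2F(|u|)$, where $F$ is now the one-channel energy.

For a planar image $x$, let $E_p(x)$ be the sum of $\mathcal E$ over all pairs of consecutive rows. This has the form (1), with a neighborhood in $\mathbb Z\times\{-1,0,1\}$ which does not depend on $t$, and with a stencil of the form (3). Now let $t=(3/2)^k$.

Suppose $k\notin K$. By Lemmas 2, 3 and 4, $G(|u|)>0$ unless $u=0$. Also $\sum_s H(z_s)>0$ unless $w=0$. By (10), $\mathcal E(z)>0$ for every $z\ne0$. Hence $E_p(x)>0$ for every image $x\ne0$, and the stencil is consistent.

Suppose $k\in K$. By Lemmas 2 and 3 there is an admissible $y$ with $F(y)<0$. Put $x_{(s,j)}=(-1)^jy_s$ for $1\le j\le N$, and $x=0$ in all other rows. Each of the $N-1$ interior pairs of rows contributes $2F(y)$. The two boundary pairs contribute an amount independent of $N$. Thus $E_p(x)<0$ for large $N$. ∎

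**Proof of Theorem 4:**

Consider a finite set of Wang tiles containing a blank tile, all of whose edges have the blank color. It is undecidable whether there is a valid tiling of the plane with a finite, nonzero number of nonblank tiles [15].

Define a hard-core model on $\mathbb Z^2$ whose channels are the nonblank tiles. Exclude two different tiles in the same cell. Link two adjacent tiles, with weight 1, when their facing edges have the same nonblank color. Let the site weight of a tile be its number of nonblank edges.

At $p=1$ we have $\kappa=2\min$. For an admissible binary $y$, the energy $F(y)$ therefore counts the nonblank tile edges which are unmatched. For general admissible $y$,
$$F(y)=\int_0^\infty F(1_{\{y>\tau\}})\,d\tau .$$
So the model is positive exactly when no tiling of the stated kind exists.

Lemmas 3 and 4, with integers $A$ and $J$, effectively produce an energy $G$ with integer weights. Since $\kappa(u,v)=u+v-|u-v|$, this $G$ agrees on nonnegative images with the energy $E_1$ of an integer stencil. By Theorem 1(a) and (c), that stencil is consistent exactly when the model is positive. ∎

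**Proof of Theorem 5:**

The proofs of Theorem 1(a) and (c) apply unchanged to two rows. For rational $1<p<2$, the energy (9) at $t=(3/2)^k$ has algebraic weights computable from $k$. It was shown above to be consistent exactly when $k\notin K$. Taking $K$ nonrecursive gives undecidability.

For $p=2$, symmetry between the rows splits the energy into a shift invariant quadratic form in $u$ and another in $w$. Each is tested by a trigonometric polynomial as in Theorem 1(b), and these tests are decidable [12].

For $p=1$ it suffices to consider binary images. Let $R\ge1$ bound the horizontal range. Form the finite graph whose vertices are the binary blocks of $R$ columns, and whose edges append a column and drop the oldest one. Weight each edge by the energy terms whose rightmost column is the appended one.

Nonzero images correspond to concatenations of excursions from the zero block, and each excursion is itself a nonzero image. The energy is thus consistent exactly when every excursion has positive weight. A shortest path computation with detection of negative cycles decides this. ∎
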